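# Instance-Optimal Compression of Currents and Varifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for compressing discrete currents and varifolds that is optimal for each individual input, up to a constant factor in size. Given a target with $n$ Dirac terms and an integer $m$, it returns $O(m)$ terms whose error is no larger than that of *any* $m$-term approximation with arbitrary centres and weights. This holds in every dimension, for Matérn kernels of any non-integer smoothness, with no assumption on the target. For these kernels, it strengthens the eigenvalue bounds of Paul, Campbell and Shardlow to an exact comparison with the best possible error. Control points are selected in nearly linear time, and a single orthogonal projection gives the weights. We also construct targets that the algorithm compresses to a bounded number of terms, while every method that subsamples the input needs a fixed fraction of all $n$ points.

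## 1. Introduction

Currents [27] and varifolds [7] allow curves and surfaces to be compared without point correspondences. A discretised shape becomes a functional

$$\mu=\sum_{i=1}^n\delta_{x_i}\alpha_i,\qquad (x_i,\alpha_i)\in\mathbb R^d\times\mathbb R^p, \tag{1.1}$$

on a reproducing kernel Hilbert space (RKHS) $V$, and distances are measured in the dual norm. Direct evaluation of this norm is quadratic in $n$, so it pays to replace $\mu$ by a much shorter sum.

Paul, Campbell and Shardlow [22] do this by sampling control points from the $x_i$ and projecting orthogonally. Their main theorem bounds the squared error by

$$C(m+1)\sum_{i>m}\lambda_i(K_{XX})\qquad\text{or}\qquad \frac{Cn}{S}\sum_{i>S}\lambda_i(K_{XX}), \tag{1.2}$$

where $K_{XX}$ is the kernel matrix and $C$ depends on the target. The first bound holds in expectation for $m$ points from a determinantal point process. The second holds with probability $1-3\delta$ for $O(S\log(S/\delta))$ points sampled by ridge leverage scores.

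The decay in (1.2) depends only on the centres. It does not reflect cancellation between the weights, which is typical of currents. The true limit on compression of a given target is

$$\sigma_m(\mu)=\inf_{\eta\in\Sigma_m}\|\mu-\eta\|_{V^*},\qquad 
\Sigma_m=\Big\{\sum_{i=1}^m\delta_{z_i}\beta_i:\ z_i\in\mathbb R^d,\ \beta_i\in\mathbb R^p\Big\}.$$

This is a non-convex problem, in which centres may collide and weights may diverge.

### 1.1 Contribution

Let the kernel be Matérn with smoothness $\nu\notin\mathbb N$. This includes the usual choices $\nu=1/2,\,3/2,\,5/2$. Our main result, Theorem 5.1, constructs for every $\mu$ and $m$ an approximation with

$$\hat\mu\in\Sigma_{\kappa pm},\qquad \|\mu-\hat\mu\|_{V^*}\le\sigma_m(\mu). \tag{1.3}$$

The factor $\kappa$ depends only on $d$ and $\nu$. It is independent of $n$, the weights, the spacing of the centres and the kernel length-scale. The error inequality has constant one and no additive term. Thus, at the price of the factor $\kappa p$ in size, $\hat\mu$ satisfies (1.2) and every other error bound valid for any compression method.

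The gain can be arbitrarily large. Proposition 5.3 gives targets for which (1.3) reaches $1\%$ relative error with $O(1)$ points, while any subsampling method needs $\Omega(n)$ points to get below $99\%$. Corollary 5.2 replaces the eigenvalue tail by a target-dependent tail that bounds the optimal error from both sides.

The scope is narrower than that of (1.2), which holds for all kernels: our theorem does not cover the Gaussian kernel or integer $\nu$. The constant $\kappa$ produced by the proof is also very large, and we make no claim about practical performance.

### 1.2 Outline

Section 2 discusses earlier work, and Section 3 recalls the shape representations. Section 4 collects the function space tools. The algorithm and its guarantees are stated in Section 5 and proved in Section 6. Section 7 gives the comparison with subsampling, and Section 8 lists open questions.

## 2. Related work

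### 2.1 Compression of currents and varifolds

Durrleman et al. [12] compress currents by matching pursuit. Hsieh and Charon [17] quantise varifolds by non-convex optimisation, which need not reach a global minimum. The method of [22] is the starting point for this paper. We keep its projection step and change the selection of control points, which now depends on the weights and may leave the data set.

### 2.2 Kernel quadrature and interpolation

Spectral bounds sharper than (1.2) are known for volume sampling [3] and randomly pivoted Cholesky [13]. For a probability measure, $O(m)$ nodes achieve squared error $m^{-1}\sum_{i>m}\lambda_i$, where the $\lambda_i$ are the eigenvalues of the kernel integral operator. This follows from Dolbeault, Krieg and Ullrich, with a constructive version by Chkifa et al. [8]. Neumayer, Schäfer and Ullrich [21] obtain it with positive weights, and note that it is optimal when only the spectrum is known. For Sobolev kernels of order $s$ on bounded domains, Karvonen and Santin [18] prove the rate $m^{-s/d}$ for greedy compression of signed measures.

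The sharpest of these results are optimal in the worst case over a class of inputs. None of them compares the error with $\sigma_m(\mu)$ for the input at hand.

### 2.3 Nonlinear approximation

DeVore and Ron [11] prove rates over smoothness classes for kernel approximation with free centres. Guarantees for individual inputs are known for adaptive trees [4], for univariate histograms [1], and for matching pursuit under a restricted isometry condition [9]. Kernel translates satisfy no such condition, since nearby translates are almost parallel. For general dictionaries, sparse approximation is hard even with constant oversampling, under standard complexity assumptions [15]. We know of no earlier bound of the form (1.3) for multivariate kernels, even with a constant in front of $\sigma_m(\mu)$.

Several ingredients of the proof are borrowed. Testing against B-splines at all levels comes from multilevel preconditioning [6], and lower bounds by disjoint bumps go back to Bakhvalov [2]. Splitting a dyadic tree into chains is used in [10], and comparing local polynomials along such chains is familiar from Sobolev extension [14]. Lemma 6.1 is an analogue of the Bernstein inequality for free-knot splines [23], and uses a standard counting argument with nested nets [16]. Lemma 6.4 is a variant of the estimates for functions with many zeros in [20].

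## 3. Currents and varifolds

Consider a triangulated surface in $\mathbb R^3$ with triangle centres $x_i$, areas $a_i$ and unit normals $n_i$. Let $k$ be a scalar spatial kernel.

### 3.1 Currents

The discrete current is (1.1) with $p=3$ and $\alpha_i=a_in_i$. It acts on the RKHS of vector fields with kernel $kI_p$, and

$$\|\mu\|_{V^*}^2=\sum_{i,j}k(x_i,x_j)\langle\alpha_i,\alpha_j\rangle .$$

In particular, the squared norm is the sum of the squared norms of the $p$ scalar components.

### 3.2 Varifolds

The discrete varifold is $\sum_i a_i\delta_{(x_i,n_i)}$, with product kernel $k(x,y)K_s(u,v)$. Suppose that $K_s(u,v)=\langle\Phi(u),\Phi(v)\rangle$ for a map $\Phi$ whose values span $\mathbb R^p$. The Binet kernel $\langle u,v\rangle^2$ and all polynomial spherical kernels have this form. The varifold is then represented isometrically by (1.1) with $\alpha_i=a_i\Phi(n_i)$.

## 4. Multiscale approximation in RKHS

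Fix $d\ge1$ and a non-integer $\nu>0$, and put

$$s=\nu+d/2,\qquad q=\lfloor\nu\rfloor,\qquad R=q+d+1,\qquad \vartheta=\operatorname{dist}(\nu,\mathbb Z)>0 .$$

Note that $R-1<\nu+d<R$. Constants $C,c>0$ depend only on $d$ and $\nu$ unless stated otherwise. We write $|x|$ for the maximum norm of a point and $|\gamma|$ for the order of a multi-index. In this section $p=1$.

After rescaling space and multiplying the kernel by a constant, the Matérn RKHS is $V=H^s(\mathbb R^d)$ with duality map $L=(1-\Delta)^s$. We write $\|\cdot\|$ for the norm of $V^*$, whose inner product is $\langle\eta,\zeta\rangle=\eta(L^{-1}\zeta)$. For finite $Z$, let $\mathcal P_Z$ be the orthogonal projection onto the functionals supported on $Z$. The weights of $\mathcal P_Z\mu$ are $K_{ZZ}^{-1}K_{ZX}\alpha$, and $L^{-1}(\mu-\mathcal P_Z\mu)$ vanishes on $Z$.

### 4.1 Cubes and B-splines

A *cube of level* $j\ge0$ is a set $Q=x_Q+\ell_Q[0,1)^d$ with $\ell_Q=2^{-j}$ and $x_Q\in\ell_Q\mathbb Z^d$. Let $\mathcal D_j$ be the set of these cubes. Put

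$$Q[a]=x_Q+a\ell_Q[-1,1]^d,\qquad Q^*=Q[5R],\qquad \Gamma(Q)=x_Q+\ell_Q\{0,\dots,R-1\}^d .$$

Let $\Pi$ denote the polynomials of total degree less than $R$. They are determined by their values on $\Gamma(Q)$.

Let $B$ be the tensor product of centred cardinal B-splines of order $2R$, which is positive exactly on $(-R,R)^d$. Define

$$B_Q(x)=B\big((x-x_Q)/\ell_Q\big),\qquad \varphi_Q=\ell_Q^\nu B_Q .$$

Two cubes *overlap* if their B-splines are positive at a common point. A *packing* is a family of cubes, of any levels, no two of which overlap.

We use the following standard facts [5].

- The B-splines of one level are linearly independent and sum to one.
- For $P\in\mathcal D_{j-1}$ we have $B_P=\sum_{Q\in\mathcal D_j}\omega_{PQ}B_Q$, with bounded coefficients that vanish unless $|x_Q-x_P|\le R\ell_Q$.
- There are functionals $\Lambda_Q$, obtained by translating and dilating one finite combination of point evaluations, such that

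$$|\Lambda_Q(f)|\le C\sup_Q|f|,\qquad \sum_{Q\in\mathcal D_j}\Lambda_Q(\pi)B_Q=\pi\quad(\pi\in\Pi). \tag{4.1}$$

For the last fact, the map $U\pi=\sum_{z\in\mathbb Z^d}\pi(z)B(\cdot-z)$ is an automorphism of $\Pi$ commuting with integer shifts. It suffices to represent $\pi\mapsto(U^{-1}\pi)(0)$ by point values in $[0,1)^d$.

### 4.2 Wavelets and atoms

Fix a compactly supported Daubechies wavelet basis $(\psi_\lambda)$ of sufficiently high regularity, at least $C^R$, with the scaling functions included at level $0$. Normalise its level-$j$ members as $2^{-j\nu}\psi(2^jx-z)$. For $f=\sum f_\lambda\psi_\lambda$, write $\|f\|_{(r)}=\|(f_\lambda)\|_{\ell^r}$.

Fix $b\ge\max(4,R)$ such that the level-$j$ supports have diameter at most $b2^{-j}$. A *$Q$-atom* is a $C^R$ function $a$ supported in $Q[b+1]$ with $|\partial^\gamma a|\le\ell_Q^{\nu-|\gamma|}$ for $|\gamma|\le R$.

**Theorem 4.1** ([25, §2.3.8], [26, §§1.5, 3.1]).

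(a) *The norm $\|\cdot\|_{(2)}$ is equivalent to $\|\cdot\|_V$.*

(b) *For $\eta\in V^*$, $\ \|L^{-1}\eta\|_{(\infty)}\le C\sup_\lambda|\eta(\psi_\lambda)|$.*

(c) *If $a_Q$ is a $Q$-atom for each cube $Q$, then $\|\sum_Qu_Qa_Q\|_V\le C\|u\|_{\ell^2}$.*

Parts (a) and (c) are the wavelet and atomic descriptions of $H^s$. In (b), the two sides are the wavelet norms of $B^{\nu}_{\infty,\infty}$ and $B^{-\nu-d}_{\infty,\infty}$, and $L$ is an isomorphism between these spaces. See also [19].

Let $N_\eta(Q)$ be the supremum of $|\eta(a)|$ over $Q$-atoms $a$. Each $\varphi_Q$ is a bounded multiple of a $Q$-atom, so (c) gives by duality

$$\sum_QN_\eta(Q)^2\le C\|\eta\|^2,\qquad \sum_Q|\eta(\varphi_Q)|^2\le C\|\eta\|^2. \tag{4.2}$$

### 4.3 Local polynomial approximation

For continuous $f$ and a cube $Q$ of positive level, let $\pi_Q\in\Pi$ be a best uniform approximation to $f$ on $Q^*$. At level $0$, put $\pi_Q=0$. Define the seminorms

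$$c_Q(f)=\ell_Q^{-\nu}\sup_{Q^*}|f-\pi_Q| .$$

If $P$ is the parent of $Q$, then $Q^*\subset P^*$, and so

$$\sup_{Q^*}|\pi_P-\pi_Q|\le C\ell_Q^\nu\big(c_P(f)+c_Q(f)\big). \tag{4.3}$$

If $f$ vanishes on $\Gamma(Q)$, or if $Q$ has level $0$, then equivalence of norms on $\Pi$ gives

$$\sup_{Q^*}|\pi_Q|+\sup_{Q^*}|f|\le C\ell_Q^\nu c_Q(f). \tag{4.4}$$

We also need the classical estimate

$$\|(c_Q(f))_Q\|_{\ell^r}\le C\|f\|_{(r)},\qquad r\in\{1,2,\infty\}. \tag{4.5}$$

To verify it, take $Q\in\mathcal D_j$. Let $m_i(Q)$ be the largest $|f_\lambda|$ among the level-$i$ wavelets whose supports meet $Q^*$. Subtract from each wavelet of level $i<j$ its Taylor polynomial of degree $R-1$ at $x_Q$. This gives

$$c_Q(f)\le C\sum_{i<j}2^{-(j-i)(R-\nu)}m_i(Q)+C\sum_{i\ge j}2^{-(i-j)\nu}m_i(Q).$$

A level-$i$ wavelet is counted for at most $C2^{d\max(j-i,0)}$ cubes of level $j$. Since $R-\nu>d$, Minkowski's inequality in $j-i$ proves (4.5).

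## 5. Main results

We may assume that the centres in (1.1) are distinct. Let $h_X$ be the minimum of $1$ and their smallest mutual distance. Let $\alpha_{\max}$ and $\alpha_{\min}$ be the largest and smallest absolute values of the nonzero entries of the weights. The quantity

$$J=\log_2\frac{2\alpha_{\max}}{h_X\,\alpha_{\min}}$$

measures the numerical precision of the input. It affects only the running time.

### 5.1 Algorithms and theoretical guarantees

For a scalar target, the *score* of a cube is

$$w_Q=|\mu(\varphi_Q)|=\ell_Q^\nu\,\Big|\sum_i\alpha_iB_Q(x_i)\Big| .$$

The *greedy packing* of a finite family of cubes is formed by scanning the family from small cubes to large, with ties broken by a fixed rule. A cube is accepted if it overlaps no cube accepted earlier.

The algorithms use two integers $N$ and $l_*$, depending only on $d$ and $\nu$, which are fixed in Section 6. Put $N'=\lceil(d+1)N/\nu\rceil$, and define the refined stencil

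$$\Gamma_N(Q)=\big(2^{-N'}\ell_Q\mathbb Z^d\big)\cap Q[2^N+R].$$

Its size does not depend on $Q$. Set $A=2R^d+|\Gamma_N(Q)|$ and $\kappa=(4A)^{l_*}$.

> **Algorithm 1: Control point selection.** The input is a scalar target with $n$ nonzero weights and an integer $2\le M\le n$.
>
> 1. Put $j_*=\lceil\log_2(6R/h_X)\rceil$ and $t_*=(2R)^{-d}2^{-j_*\nu}\alpha_{\min}$. List the cubes with $w_Q\ge t_*$ as $Q_1,Q_2,\dots$, in order of non-increasing score.
> 2. Let $\mathcal G_u$ be the greedy packing of $\{Q_1,\dots,Q_u\}$. By bisection, find $u$ with $|\mathcal G_{u-1}|<M\le|\mathcal G_u|$. Put $t=w_{Q_u}$ and $\mathcal S=\mathcal G_{u-1}$, and let $\mathcal G$ consist of $M$ members of $\mathcal G_u$.
> 3. Let $\mathcal T$ be the set of cubes that contain a member of $\mathcal S$. *Mark* the members of $\mathcal S$ and the cubes with at least two children in $\mathcal T$.
> 4. Return $Z^0=\bigcup_{Q\text{ marked}}\Gamma(Q)$ and $Z^1=\bigcup_{Q\in\mathcal G}\Gamma_N(Q)$.

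> **Algorithm 2: Discrete functional compression.** The input is a target (1.1) and an integer $m\ge1$.
>
> 1. Treat each scalar component as follows. If it has at most $\kappa m$ nonzero weights, take its centres. Otherwise, take the points returned by Algorithm 1 for $M_l=2m(4A)^{l-1}$, $l=1,\dots,l_*$.
> 2. Let $Z$ be the union of these points over all components. Return $\hat\mu=\mathcal P_Z\mu$.

**Theorem 5.1.** *Let $V$ have kernel $kI_p$, where $k$ is a Matérn kernel on $\mathbb R^d$ of non-integer smoothness $\nu>0$. For every target (1.1) and every $m\ge1$, Algorithm 2 returns $\hat\mu\in\Sigma_{\kappa pm}$ with*

$$\|\mu-\hat\mu\|_{V^*}\le\sigma_m(\mu).$$

*For fixed $d,\nu,p$, selecting the control points takes $O(nJ\log^2(2nJ))$ arithmetic, comparison and rounding operations, and no kernel evaluations. The projection takes $O(nm+m^3)$ operations and kernel evaluations.*

To compare with [22], note that projection onto a subset $\mathbf c$ of the centres has squared error $\operatorname{tr}(\alpha^TE_{\mathbf c}\alpha)$, where $E_{\mathbf c}=K_{XX}-K_{X\mathbf c}K_{\mathbf{cc}}^{-1}K_{\mathbf cX}$. Hence, for $m\le n$,

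$$\|\mu-\hat\mu\|_{V^*}^2\le\sigma_m(\mu)^2\le\min_{|\mathbf c|=m}\operatorname{tr}(\alpha^TE_{\mathbf c}\alpha)\le\|\alpha\|_F^2\min_{|\mathbf c|=m}\operatorname{tr}E_{\mathbf c}.$$

Both estimates in (1.2) come from bounding $\operatorname{tr}E_{\mathbf c}$ for a random subset.

The optimal error can itself be estimated from the scores. For a scalar target, define

$$\tau_i=\sup\Big\{\min_{Q\in\mathcal G}w_Q:\ \mathcal G\text{ is a packing of }i\text{ cubes}\Big\}.$$

This sequence is non-increasing and vanishes for $i>n$.

**Corollary 5.2.** *For every scalar target and every $m\ge1$,*

$$c\,\sigma_{4R^dm}(\mu)^2\le\sum_{i>m}\tau_i^2\le C\,\sigma_m(\mu)^2. \tag{5.1}$$

*If $2m\le n$, a single call of Algorithm 1 with $M=2m$ gives $|Z^0|\le4R^dm$ and $\|\mu-\mathcal P_{Z^0}\mu\|\le C\sigma_m(\mu)$.*

Our control points lie on dyadic grids. The next result shows that no rule for choosing them among the data can satisfy Theorem 5.1.

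**Proposition 5.3.** *Let $d=3$, $p=1$ and $0<\varepsilon<1$. There are $m_0\in\mathbb N$ and $c_0>0$, depending only on $\varepsilon$ and $\nu$, and nonzero targets with arbitrarily large $n$, for which*

1. *$\sigma_{m_0}(\mu)\le\varepsilon\|\mu\|$;*
2. *every $\eta$ supported on at most $c_0n$ of the centres $x_i$ has $\|\mu-\eta\|\ge(1-\varepsilon)\|\mu\|$.*

### 5.2 Application to compression of currents and varifolds

For currents, Theorem 5.1 applies directly with $p=d$.

For the varifolds of Section 3.2, choose directions $u_1,\dots,u_p$ such that the $\Phi(u_l)$ form a basis of $\mathbb R^p$. Expanding each output weight in this basis gives a signed varifold with at most $\kappa p^2m$ terms. Its error is at most that of every $m$-term varifold.

If an RKHS norm lies between $a_1$ and $a_2$ times the Matérn norm, the same control points give error at most $(a_2/a_1)\sigma_m(\mu)$, with both sides measured in the new dual norm. This covers sums of Matérn kernels of smoothness $\nu$ at several length-scales.

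### 5.3 Choice of $m$

Let $t(M)$ be the threshold found by Algorithm 1, with $t(M)=0$ for $M>n$. The proof of Corollary 5.2 shows that (5.1) also holds with its middle term replaced by

$$\Theta_m=\sum_{l\ge1}2^lm\;t(2^lm)^2 .$$

One can therefore estimate the size needed for a given tolerance from $O(\log n)$ calls of Algorithm 1, without forming a kernel matrix.

## 6. Proofs of main results

Until the last step of the proof of Theorem 5.1, we take $p=1$. Write $\mathcal E(\eta)=\|\mu-\eta\|^2$.

We first check that Algorithm 1 is well defined. At levels $j\ge j_*$, the B-spline supports have diameter at most $h_X/3$, so each contains at most one centre. At any point, at most $(2R)^d$ B-splines of one level are positive, and they sum to one. Hence each $x_i$ has a listed cube of level $j_*$ whose B-spline is positive at $x_i$.

In the greedy packing of the whole list, each of these $n$ cubes overlaps an accepted cube of level at least $j_*$. By the diameter bound, no such accepted cube overlaps two of them. This packing therefore has at least $n\ge M$ members, while $\mathcal G_0$ is empty. Bisection needs only these two endpoint conditions.

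Since $w_Q\le\ell_Q^\nu\alpha_{\max}$ at levels $j\ge j_*$, the list involves $O(J)$ levels and $O(nJ)$ cubes. A greedy pass accepts at most $n$ cubes, because the B-spline of each listed cube is positive at some centre. On accepting a cube, we record in a search tree the $O(J)$ cubes of equal or larger size that overlap it. A pass thus costs $O(nJ\log(2nJ))$, which gives the stated selection time.

The output has two properties.

- **(P1)** $\mathcal G$ is a packing of $M$ cubes, with scores at least $t>0$.
- **(P2)** Every cube $Q$ with $w_Q>t$ overlaps some $S\in\mathcal S$ with $\ell_S\le\ell_Q$.

The leaves of the forest $\mathcal T$ are the members of $\mathcal S$, so at most $2M$ cubes are marked. Thus $|Z^0|\le2R^dM$ and $|Z^0\cup Z^1|\le AM$.

The proof compares two effects of size $Mt^2$. Lemmas 6.1–6.3 show that a competitor with $O(M)$ terms can beat $Z^0$ by at most $CMt^2$ in squared error. Lemmas 6.4 and 6.5 show that adding $Z^0\cup Z^1$ to any set of $M/2$ points gains at least $cMt^2$. A bounded number of rounds then leaves the competitor no advantage.

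**Lemma 6.1.** *For $M\ge1$ and $\eta\in\Sigma_M$, we have $\sum_\lambda|\eta(\psi_\lambda)|\le C\sqrt M\,\|\eta\|$.*

*Proof.* Let $Y$ be the support of $\eta$. Call a level $i$ *active for* $z\in Y$ if $i=0$, or if some $z'\in Y$ satisfies $2^{-i}<|z-z'|\le b2^{-i}$. Let $Q_i(z)$ be the level-$i$ cube containing $z$, and put

$$\mathcal A=\{Q_i(z):\ z\in Y,\ i\text{ is active for }z\}.$$

*Step 1: $|\mathcal A|\le CM$.* Fix an integer $u$ with $2^u\ge b+1$. Choose nested sets $Y_{-u}\subset Y_{-u+1}\subset\dots\subset Y$, where $Y_i$ is maximal with mutual distances greater than $2^{-i}$.

Suppose $i\ge1$ is active for $z$, with witness $z'$. Choose $y,y'\in Y_{i+1}$ within $2^{-i-1}$ of $z,z'$ respectively. Then $0<|y-y'|\le2^{u-i}$, so $y$ and $y'$ do not both lie in $Y_{i-u}$. One of them therefore first enters the nested sets at an index in $(i-u,i+1]$, and it lies within $(b+1)2^{-i}$ of $z$. Assign $Q_i(z)$ to that point. Each point receives boundedly many cubes, and level $0$ contributes at most $M$ more.

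*Step 2: a single wavelet.* Let $\psi$ be a level-$j$ wavelet whose support meets $Y$, and choose $z$ in the intersection. If $j$ is active for $z$, then $|\eta(\psi)|\le CN_\eta(Q_j(z))$.

Otherwise, let $j_0<j<j_1\le\infty$ be the nearest active levels for $z$. The cluster

$$Y'=\{y\in Y:|y-z|\le2^{-i}\}=\{y\in Y:|y-z|\le b2^{-i}\}$$

is the same for all $j_0<i<j_1$, and $\psi$ vanishes on $Y\setminus Y'$. Fix a smooth $\chi$ that equals $1$ on $[-1,1]^d$ and is supported in $[-2,2]^d$. For these $i$, the function $\chi_i=\chi(2^i(\cdot-z))$ agrees on $Y$ with the indicator of $Y'$. If $\pi$ is the Taylor polynomial of $\psi$ of degree $q$ at $z$, then

$$\psi=\chi_{j_0+1}\,\pi+\chi_{j_1-1}\,(\psi-\pi)\quad\text{on }Y .$$

When $j_1=\infty$, we have $Y'=\{z\}$ and the second term is omitted.

For $|\gamma|\le R$ we have $|\partial^\gamma\psi|\le C2^{j(|\gamma|-\nu)}$. Taylor's formula gives

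$$|\partial^\gamma\pi(x)|\le C2^{-(j-j_0)(\nu-q)}\,2^{j_0(|\gamma|-\nu)}\qquad\text{for }|x-z|\le2^{-j_0},$$

$$|\partial^\gamma(\psi-\pi)(x)|\le C2^{-(j_1-j)(q+1-\nu)}\,2^{j_1(|\gamma|-\nu)}\qquad\text{for }|x-z|\le4\cdot2^{-j_1}.$$

By the Leibniz rule, the two terms are corresponding multiples of atoms. Hence

$$|\eta(\psi)|\le C2^{-\vartheta(j-j_0)}N_\eta(Q_{j_0}(z))+C2^{-\vartheta(j_1-j)}N_\eta(Q_{j_1}(z)).$$

*Step 3: summation.* A cube $Q\in\mathcal A$ of level $i$ occurs in these bounds for only boundedly many wavelets of each level $j$. If $i\ge j$, this holds because their supports meet $Q$. If $i<j$, let $z,\tilde z\in Q$ be the points chosen for two such wavelets. Then $|z-\tilde z|\le2^{-i}\le b2^{-i-1}$, so $\tilde z$ lies in the cluster of $z$. Thus $|z-\tilde z|\le2^{-j}$, which again leaves boundedly many wavelets.

Summing the geometric series, and using Step 1 and (4.2), we obtain

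$$\sum_\lambda|\eta(\psi_\lambda)|\le C\sum_{Q\in\mathcal A}N_\eta(Q)\le C\sqrt M\,\|\eta\|.\qquad\square$$

The next lemma is a Hardy inequality. It explains why control points are needed only at marked cubes, however deep $\mathcal T$ is.

**Lemma 6.2.** *If $f$ is continuous and vanishes on $Z^0$, then*

$$\sum_{T\in\mathcal T}\ell_T^{-\nu}\sup_{T^*}|f|\le C\sum_{T\in\mathcal T}c_T(f).$$

*Proof.* Join each marked cube to its nearest marked strict ancestor, or to its level-$0$ ancestor if there is none. These chains cover $\mathcal T$, and each cube lies on at most $2^d+1$ of them. It suffices to prove the inequality on one chain $T_{j_0}\supset\dots\supset T_{j_1}$, where $T_j\in\mathcal D_j$.

Fix $z\in T_{j_1}$. Write $c_j=c_{T_j}(f)$ and $y_{j,\gamma}=2^{j(\nu-|\gamma|)}\partial^\gamma\pi_{T_j}(z)$ for $|\gamma|<R$. By (4.3), (4.4) and equivalence of norms on $\Pi$,

$$|y_{j+1,\gamma}-2^{\nu-|\gamma|}y_{j,\gamma}|\le C(c_j+c_{j+1}),\qquad |y_{j_0,\gamma}|\le Cc_{j_0},\qquad |y_{j_1,\gamma}|\le Cc_{j_1}.$$

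If $|\gamma|>\nu$, iterate forwards from $j_0$. If $|\gamma|<\nu$, iterate backwards from $j_1$. In either case the multiplier is at most $2^{-\vartheta}$, so

$$|y_{j,\gamma}|\le C\sum_{i=j_0}^{j_1}2^{-\vartheta|i-j|}c_i .$$

Finally, $2^{j\nu}\sup_{T_j^*}|f|\le c_j+C\sum_\gamma|y_{j,\gamma}|$. Summing over $j$ proves the lemma. $\square$

**Lemma 6.3.** *Put $\theta=t\sqrt M$. There is a functional $\zeta$ supported on $Z^0$ such that $\|L^{-1}(\mu-\zeta)\|_{(\infty)}\le Ct$ and*

$$\big(\|\eta-\zeta\|-C_1\theta\big)^2\le C_1^2\theta^2+\mathcal E(\eta)-\mathcal E(\zeta)\qquad\text{for all }\eta\in\Sigma_{4R^dM}. \tag{6.1}$$

*The constants $C$ and $C_1$ do not depend on $N$ or $l_*$.*

*Proof.* We first show that

$$|\mu(f)|\le Ct\,\|f\|_{(1)}\qquad\text{whenever }\|f\|_{(1)}<\infty\text{ and }f|_{Z^0}=0. \tag{6.2}$$

Call $Q\in\mathcal D_j$ *near* if $|x_Q-x_T|\le3R\ell_Q$ for some $T\in\mathcal T\cap\mathcal D_j$, and *far* otherwise. Every cube with $w_Q>t$ is near. Indeed, the level-$j$ ancestor $T$ of the cube $S$ in (P2) satisfies $|x_Q-x_T|\le(2R+1)\ell_Q$.

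Moreover, if $Q$ is near and $\omega_{PQ}\ne0$, then $P$ is near. This is because the parent $T'$ of $T$ satisfies $|x_P-x_{T'}|\le(4R+1)\ell_Q\le3R\ell_P$.

Put $f_{-1}=0$ and $f_j=\sum_{Q\in\mathcal D_j\text{ far}}\Lambda_Q(f)B_Q$. All cubes of large level are far, so $f_j\to f$ pointwise by (4.1) and continuity. Refinement gives $f_j-f_{j-1}=\sum_{Q\in\mathcal D_j}e_QB_Q$, where

$$e_Q=\mathbf 1_{\{Q\text{ far}\}}\Lambda_Q(f)-\sum_{P\in\mathcal D_{j-1}\text{ far}}\omega_{PQ}\Lambda_P(f),$$

and the sum is absent for $j=0$. This coefficient uses only values of $f$ in $Q[R+2]\subset Q^*$. There are three cases.

1. If $Q$ is near, then every $P$ with $\omega_{PQ}\ne0$ is near, and $e_Q=0$.
2. If $Q$ and all these $P$ are far, then $|e_Q|\le C\ell_Q^\nu c_Q(f)$. At level $0$ this is immediate. At other levels, the functional $f\mapsto e_Q$ annihilates $\Pi$, by (4.1) and linear independence.
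3. If $Q$ is far and one of these $P$ is near, let $T\in\mathcal T\cap\mathcal D_{j-1}$ be a witness for $P$. Then $Q[R+2]\subset T[4R+1]\subset T^*$, so $|e_Q|\le C\sup_{T^*}|f|$. Each $T$ arises for boundedly many $Q$.

Far cubes have $|\mu(B_Q)|\le t\ell_Q^{-\nu}$. Therefore

$$|\mu(f)|\le t\sum_Q\ell_Q^{-\nu}|e_Q|\le Ct\Big(\sum_Qc_Q(f)+\sum_{T\in\mathcal T}\ell_T^{-\nu}\sup_{T^*}|f|\Big).$$

Lemma 6.2 and (4.5) now give (6.2).

By the Hahn–Banach theorem, the restriction of $\mu$ to the subspace in (6.2) extends to $\{f:\|f\|_{(1)}<\infty\}$ with norm at most $Ct$. Let $\zeta$ be $\mu$ minus this extension. It vanishes on the common kernel of the evaluations at $Z^0$, so it is a linear combination of them. Testing on wavelets gives $|(\mu-\zeta)(\psi_\lambda)|\le Ct$. By Theorem 4.1(b), the function $g=L^{-1}(\mu-\zeta)$ has $\|g\|_{(\infty)}\le Ct$.

If $\eta\in\Sigma_{4R^dM}$, then $\eta-\zeta\in\Sigma_{6R^dM}$. Lemma 6.1 gives

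$$|\langle\mu-\zeta,\eta-\zeta\rangle|=\Big|\sum_\lambda g_\lambda\,(\eta-\zeta)(\psi_\lambda)\Big|\le C_1\theta\,\|\eta-\zeta\| .$$

Inserting this into $\mathcal E(\eta)=\mathcal E(\zeta)-2\langle\mu-\zeta,\eta-\zeta\rangle+\|\eta-\zeta\|^2$ proves (6.1). $\square$

We next show that a function vanishing on the refined stencil of $Q$ is almost orthogonal to $\varphi_Q$.

**Lemma 6.4.** *There are numbers $\epsilon_N\to0$, depending only on $N,d,\nu$, with the following property. Let $\mathcal G$ be a set of $M$ cubes. If $g_1,g_2\in V$ and $g=g_1+g_2$ vanishes on $\Gamma_N(Q)$ for all $Q\in\mathcal G$, then*

$$\Big(\sum_{Q\in\mathcal G}\langle g,\varphi_Q\rangle_V^2\Big)^{1/2}\le\epsilon_N\big(\sqrt M\,\|g_1\|_{(\infty)}+\|g_2\|_V\big).$$

*Proof.* Let $Q\in\mathcal G$ have level $j$ and side $\ell$. We claim that

$$|L\varphi_Q(x)|\le C\ell^{-\nu-d}\big(1+|x-x_Q|/\ell\big)^{-2\nu-2d}. \tag{6.3}$$

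By scaling and Fourier inversion,

$$\sup|L\varphi_Q|\le C\ell^{\nu-2s}\int(1+\|\xi\|_2^2)^s|\hat B(\xi)|\,d\xi .$$

The integral is finite, since $|\hat B(\xi)|\le C\prod_i(1+|\xi_i|)^{-2R}$ and $2R-2s>1$. Also, $L$ has a symbol of order $2s$, so away from the origin its convolution kernel is bounded by $C|x|^{-d-2s}$ [24, Ch. VI, §4]. Use the first bound on $Q[2R]$ and the second outside it. This proves (6.3).

Split $\langle g,\varphi_Q\rangle_V=\int g\,L\varphi_Q$ over the core $Q[2^N]$ and the shells $Q[2^u]\setminus Q[2^{u-1}]$, $u>N$. We will obtain

$$|\langle g,\varphi_Q\rangle_V|\le\sum_PW(Q,P)\,c_P(g)$$

for a nonnegative matrix $W$, and bound the row and column sums of each contribution to $W$.

*The core.* Tile it by cubes $P$ of level $j+N'$. Each has $\Gamma(P)\subset\Gamma_N(Q)$. By (4.4) and (6.3), the core contributes at most

$$C2^{-N'(\nu+d)}\sum_Pc_P(g).$$

There are at most $C2^{(N+N')d}$ such $P$ for each $Q$, and at most $C2^{Nd}$ such $Q$ for each $P$. The row and column sums are at most $C2^{Nd-N'\nu}\le C2^{-N}$.

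*Shells with $u\le j$.* Let $Q^{(i)}$ be the ancestor of $Q$ at level $j-i$. We have $\Gamma(Q)\subset\Gamma_N(Q)$ and $Q[2^u]\subset(Q^{(u)})^*$. Telescope the polynomials $\pi_{Q^{(i)}}$, using (4.4) for $i=0$ and (4.3) for the differences. These polynomials have degree at most $R-1$, so

$$\sup_{Q[2^u]}|g|\le C\sum_{i=0}^u2^{(u-i)(R-1)}(2^i\ell)^\nu\,c_{Q^{(i)}}(g).$$

By (6.3), the shell contributes at most $C\ell^{-\nu}2^{-u(2\nu+d)}$ times this supremum. Since $R-1<\nu+d$, the contribution is at most

$$C2^{-u\nu}\sum_{i=0}^u2^{-id}c_{Q^{(i)}}(g).$$

A cube has $2^{id}$ descendants $i$ levels below it. The row and column sums are therefore at most $C(u+1)2^{-u\nu}$.

*Shells with $u>j$.* On a level-$0$ cube $P$ we have $|g|\le c_P(g)$. The shell contributes at most

$$C2^{(j-2u)(\nu+d)}\sum_{P\in\mathcal D_0,\ P\cap Q[2^u]\ne\emptyset}c_P(g).$$

This sum has at most $C2^{(u-j)d}$ terms, so the row sums are at most $C2^{-u\nu}$. Each $P$ occurs for at most $C2^{ud}$ cubes $Q$ of each level $j<u$. Summing over these levels bounds the column sums by $C2^{-u\nu}$.

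Altogether, the row and column sums of $W$ are at most

$$C2^{-N}+C\sum_{u>N}(u+1)2^{-u\nu},$$

which tends to zero. By Schur's test, the same quantity bounds the norm of $W$ on both $\ell^2$ and $\ell^\infty$. The lemma follows from $c_P(g)\le c_P(g_1)+c_P(g_2)$, together with (4.5) and Theorem 4.1(a). $\square$

**Lemma 6.5.** *There are $N$ and $c_2>0$, depending only on $d$ and $\nu$, for which the following holds. Run Algorithm 1 with even $M$, and put $\theta=t\sqrt M$. Let $Z\supset Z^0\cup Z^1$ be finite, and let $\hat\mu=\mathcal P_Z\mu$. If $\eta\in\Sigma_{M/2}$ satisfies*

$$\mathcal E(\eta)\le\mathcal E(\hat\mu)+\|\hat\mu-\eta\|^2, \tag{6.4}$$

*then $\|\hat\mu-\eta\|\ge c_2\theta$.*

*Proof.* Put $D=\|\hat\mu-\eta\|$, and take $\zeta$ from Lemma 6.3. Since $\mathcal E(\hat\mu)\le\mathcal E(\zeta)$, inequalities (6.1) and (6.4) give $\|\eta-\zeta\|\le2C_1\theta+D$. Hence $\|\hat\mu-\zeta\|\le2C_1\theta+2D$.

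The function $L^{-1}(\mu-\hat\mu)=L^{-1}(\mu-\zeta)+L^{-1}(\zeta-\hat\mu)$ vanishes on $Z^1$. By Lemmas 6.3 and 6.4,

$$\Big(\sum_{Q\in\mathcal G}|(\mu-\hat\mu)(\varphi_Q)|^2\Big)^{1/2}\le C\epsilon_N(\theta+D).$$

By (P1), at least $M/2$ of the functions $\varphi_Q$, $Q\in\mathcal G$, vanish on the support of $\eta$. For these, $|(\mu-\eta)(\varphi_Q)|\ge t$. The triangle inequality and (4.2) now give

$$\frac{\theta}{\sqrt2}\le\Big(\sum_{Q\in\mathcal G}|(\mu-\eta)(\varphi_Q)|^2\Big)^{1/2}\le C\epsilon_N(\theta+D)+CD,$$

with $C$ independent of $N$. Fix $N$ so that $C\epsilon_N\le1/2$. Then $D\ge c_2\theta$. $\square$

**Proof of Theorem 5.1.** Take $N$ from Lemma 6.5, and fix an integer

$$l_*>1+9(C_1/c_2)^4 .$$

Consider a scalar target. If $n\le\kappa m$, the error is zero. Otherwise $M_l\le n$ in every round $l$. Let $\theta_l>0$ and $\zeta_l$ be given by Lemma 6.3 in round $l$. Let $Z_l$ be the set of points selected in rounds $1,\dots,l$, and put $\hat\mu_l=\mathcal P_{Z_l}\mu$. Then

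$$|Z_l|\le A\sum_{i\le l}M_i\le2AM_l=(4A)^lm .$$

In particular, $|Z_{l_*}|\le\kappa m$, and $\hat\mu_{l-1}\in\Sigma_{M_l/2}$ for $l\ge2$.

Suppose that some $\eta\in\Sigma_m$ has $\mathcal E(\eta)\le\mathcal E(\hat\mu_{l_*})$. Then $\mathcal E(\eta)\le\mathcal E(\hat\mu_l)\le\mathcal E(\zeta_l)$ for every $l$, and (6.1) gives

$$\|\eta-\zeta_l\|\le2C_1\theta_l,\qquad \mathcal E(\zeta_l)-\mathcal E(\eta)\le C_1^2\theta_l^2. \tag{6.5}$$

By Pythagoras, $\|\hat\mu_l-\zeta_l\|^2=\mathcal E(\zeta_l)-\mathcal E(\hat\mu_l)\le C_1^2\theta_l^2$. Therefore $\|\hat\mu_l-\eta\|\le3C_1\theta_l$.

On the other hand, Lemma 6.5 for round $1$, applied with $Z=Z_l$, gives $\|\hat\mu_l-\eta\|\ge c_2\theta_1$. Thus

$$\theta_l\ge\frac{c_2}{3C_1}\,\theta_1\qquad(1\le l\le l_*). \tag{6.6}$$

Next apply Lemma 6.5 for round $l\ge2$, with $Z=Z_l$ and with $\hat\mu_{l-1}$ in place of $\eta$. Condition (6.4) holds with equality by Pythagoras. Hence

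$$\mathcal E(\hat\mu_{l-1})-\mathcal E(\hat\mu_l)=\|\hat\mu_l-\hat\mu_{l-1}\|^2\ge c_2^2\theta_l^2 .$$

Sum over $l$, and use (6.5) and (6.6):

$$C_1^2\theta_1^2\ \ge\ \mathcal E(\hat\mu_1)-\mathcal E(\hat\mu_{l_*})\ \ge\ (l_*-1)\frac{c_2^4}{9C_1^2}\,\theta_1^2 .$$

This contradicts the choice of $l_*$. We conclude that $\mathcal E(\hat\mu_{l_*})\le\sigma_m(\mu)^2$.

For general $p$, let $\mu^1,\dots,\mu^p$ be the components of $\mu$. The projection acts componentwise, and enlarging the set of control points cannot increase the error. Each component of an element of $\Sigma_m$ has at most $m$ terms. Therefore

$$\|\mu-\hat\mu\|^2\le\sum_{i=1}^p\sigma_m(\mu^i)^2\le\sigma_m(\mu)^2 .$$

There are at most $pl_*$ calls of Algorithm 1. The projection consists of forming $K_{ZX}\alpha$ and solving a linear system of size $O(m)$. This gives the stated costs. $\square$

**Proof of Corollary 5.2.** Let $\eta\in\Sigma_m$ and $i>m$. In any packing of $i$ cubes, at least $i-m$ of the functions $\varphi_Q$ vanish on the support of $\eta$. So the $(i-m)$-th largest of all the numbers $|(\mu-\eta)(\varphi_Q)|$ is at least $\tau_i$. By (4.2), $\sum_{i>m}\tau_i^2\le C\|\mu-\eta\|^2$. This proves the right inequality in (5.1).

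For $2\le M\le n$, the functional $\zeta$ of Lemma 6.3 lies in $\Sigma_{2R^dM}$. Hence (6.1) gives

$$\sigma_{2R^dM}(\mu)^2-\sigma_{4R^dM}(\mu)^2\le C_1^2M\,t(M)^2 .$$

Both sides vanish for $M>n$. By (P1), $t(M)\le\tau_M$. Summing over $M=2m,4m,\dots$ gives

$$\sigma_{4R^dm}(\mu)^2\le C_1^2\Theta_m\le2C_1^2\sum_{i>m}\tau_i^2 .$$

Finally, for $M=2m$, inequality (6.1) gives

$$\mathcal E(\mathcal P_{Z^0}\mu)\le\mathcal E(\zeta)\le\sigma_m(\mu)^2+2C_1^2m\tau_{2m}^2\le C\sigma_m(\mu)^2.\qquad\square$$

## 7. Comparison with subsampling

The example consists of two close parallel sheets with opposite signs, as in one component of the current of a thin plate. Together the sheets approximate a normal derivative, but no small subset of their points does.

**Proof of Proposition 5.3.** Fix a nonzero $v\in C_c^\infty(\mathbb R^2)$, and put

$$\mu_0(f)=\int_{\mathbb R^2}v(y)\,\partial_3f(y,0)\,dy .$$

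Since $s>3/2$, this functional belongs to $V^*$. Scale $v$ so that $\|\mu_0\|=1$. Constants below may depend on $v$.

Let $h=2^{-j}$ and $a=Fh^{\nu+1}$, with $F$ to be chosen. Define

$$x_z=\big(hz,\,(-1)^{z_1}a\big),\qquad \mu=\frac{h^2}{a}\sum_{z\in\mathbb Z^2}(-1)^{z_1}v(hz)\,\delta_{x_z}.$$

The number $n$ of nonzero terms is comparable to $h^{-2}$. With $v_h^\pm=h^2\sum_z(\pm1)^{z_1}v(hz)\delta_{hz}$, we have

$$\mu=v_h^+\otimes\frac{\delta_a-\delta_{-a}}{2a}+v_h^-\otimes\frac{\delta_a+\delta_{-a}}{2a}.$$

Let $\rho$ be either $v_h^+-v$ or $v_h^-$. By Poisson summation, $\hat\rho(\xi)=\sum_y\hat v(\xi-2\pi y/h)$, where $y$ runs over $\mathbb Z^2\setminus\{0\}$ or $\mathbb Z^2+(\tfrac12,0)$ respectively. Since $\hat v$ decays rapidly, the sum of absolute values is bounded uniformly in $\xi$ and $h\le1$. Thus $|\hat\rho(\xi)|^2\le C\sum_y|\hat v(\xi-2\pi y/h)|$. Integrating out the third frequency gives

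$$\|\rho\otimes\delta_{\pm a}\|^2=C\int_{\mathbb R^2}\frac{|\hat\rho(\xi)|^2}{(1+\|\xi\|_2^2)^{\nu+1}}\,d\xi\le C\sum_y|y/h|^{-2\nu-2}\le Ch^{2\nu+2}.$$

Hence $\mu$ lies within $C/F$ of $v\otimes(\delta_a-\delta_{-a})/(2a)$. The latter tends to $\mu_0$ in $V^*$ as $a\to0$, by dominated convergence on the Fourier side. We can therefore fix $F$ so that $\|\mu-\mu_0\|\le\varepsilon/4$ for all small $h$. In particular, $\|\mu\|\ge3/4$.

Finite sums of Dirac functionals are dense in $V^*$. Choose $m_0$ with $\sigma_{m_0}(\mu_0)\le\varepsilon/4$. Then $\sigma_{m_0}(\mu)\le\varepsilon/2\le\varepsilon\|\mu\|$, which proves the first claim.

The function $L^{-1}\mu_0$ is odd in the third coordinate. Choose $g\in C_c^\infty(\mathbb R^3)$, odd in that coordinate and independent of $h$, with $\|g-L^{-1}\mu_0\|_V\le\varepsilon/4$. Then $|g(x_z)|\le a\sup|\partial_3g|$.

Let $\eta=\sum\beta_z\delta_{x_z}$ have at most $c_0n$ terms. The function $h^\nu\chi(2(\cdot-x_z)/h)$ vanishes at the other centres. It is a bounded multiple of an atom for the level-$j$ cube containing $x_z$, and these cubes are distinct. So (4.2) gives $h^\nu\|\beta\|_2\le C\|\eta\|$. It follows that

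$$|\eta(g)|\le a\sup|\partial_3g|\,\sqrt{c_0n}\,\|\beta\|_2\le CF\sup|\partial_3g|\,\sqrt{c_0}\,\|\eta\|\le\frac\varepsilon4\|\eta\|$$

for a sufficiently small $c_0$ independent of $h$.

Combining this with the two approximations gives $|\langle\mu,\eta\rangle|\le\frac{3\varepsilon}4\|\eta\|\le\varepsilon\|\mu\|\|\eta\|$. Consequently,

$$\|\mu-\eta\|^2\ge(1-\varepsilon^2)\|\mu\|^2\ge(1-\varepsilon)^2\|\mu\|^2.\qquad\square$$

## 8. Conclusion

For Matérn kernels of non-integer smoothness, constant oversampling suffices to match the globally optimal compression of every discrete current, and of every discrete varifold with a finite-rank spherical kernel. A nearly linear selection step and one projection achieve this, whereas subsampling cannot.

Several questions remain. Lemmas 6.1 and 6.2 use $\nu\notin\mathbb N$, and the whole argument relies on compactly supported test functions, which the Gaussian RKHS does not contain. The projection need not preserve positivity of the weights. It would also be useful to know the smallest factor $\kappa$ that can be achieved in polynomial time.
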